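# Point-wise Trusted Predictions under Realizability: Unanimity Is Optimal up to a Factor of √d

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels come from a known hypothesis class, a prediction can be trusted wherever all hypotheses consistent with the sample agree. This unanimity rule is optimal among learners that may never be wrong. We determine how much is gained by allowing a fixed, small failure probability over the sample. Consider any class of VC dimension $d$ and any learner that uses $m$ examples and is point-wise valid for all realizable distributions. We show that the unanimity rule matches this learner with $O(m\min\{m,\sqrt d\})$ examples, up to a constant factor in the probability of not committing to the correct label. This holds for every realizable distribution and at every point. The bound has no logarithmic factors, and halfspaces show that it is tight. We also give a version for classes with bounded approximation error, for regions that receive too few examples to be validated directly.

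## 1 INTRODUCTION

A prediction is more useful when it comes with a reason to trust it. Ananthakrishnan et al. [2021] formalize this through label coverage sets. At each point, a learner either commits to a label or returns the trivial set $\{0,1\}$, and its commitments must be valid with probability $1-\delta$ over the sample. When the data is well approximated by a class $\mathcal H$, they certify a region through its *decisiveness*, the extent to which the classifiers that fit the sample agree on it. They give an example where this succeeds and two other methods fail. We ask how certification by agreement compares with *every* other method.

The question is cleanest for point-wise validity under realizability. There, certification by agreement becomes the *unanimity rule*: commit at $x$ exactly when all consistent hypotheses agree at $x$. If $\delta=0$, no learner does better [El-Yaniv and Wiener, 2010]. If $\delta>0$, a learner can also use statistical evidence about the marginal distribution to dismiss hypotheses that fit every observed label. We show that this evidence is worth a factor of order $\sqrt d$ in sample size at most, where $d$ is the VC dimension, and that this factor is attained.

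Our contributions are as follows.

- **A lower bound on every instance (Theorem 1).** Under realizability, the unanimity rule with $O(m\sqrt d)$ examples matches any valid learner with $m$ examples, even a learner designed for the distribution at hand. For a fixed class, allowing failure therefore improves no learning curve by more than constant factors.
- **A matching example (Theorem 3).** For halfspaces there is a distribution on which a valid learner saves a factor of order $\sqrt{d/\ln(1/\delta)}$. For fixed small $\delta$ this matches Theorem 1 up to a constant. The dependence on $\delta$ is optimal up to the square root of a logarithm (Theorem 4).
- **Regions and label noise (Theorem 5).** Under any bound on the approximation error, the lower bound extends to validity at error level $\alpha$ on a region $B$, as long as $m$ is small compared with $1/(\alpha P(B))$.

Throughout, $m$ counts all the examples a learner receives, labelled or not.

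## 2 RELATED WORK

**Selective classification.** Learners that abstain but never err were introduced by Rivest and Sloan [1988] and studied by Kivinen [1989]. El-Yaniv and Wiener [2010] prove that the unanimity rule is optimal among them, and Balcan et al. [2022] prove an analogue under data poisoning. These optimality results require correctness on every sample.

Gelbhart and El-Yaniv [2019] allow a failure probability, and show that a fast rejection rate for any learner forces a small disagreement coefficient. Arguing through distances between hypotheses gives a first bound for our problem. A valid learner can rarely commit to the target's label at $x$ if some hypothesis at distance much less than $1/m$ from the target disagrees there. The $\epsilon$-net theorem [Blumer et al., 1989] eliminates all farther hypotheses after $O(dm\log m)$ examples.

**Limits of distribution-free guarantees.** Foygel Barber et al. [2021] prove impossibility results for conditional coverage. A standard tool in this area is the birthday argument: $m$ examples cannot distinguish a distribution from the empirical distribution of many more than $m^2$ draws. Lee and Barber [2021] use it for regression, Gollakota et al. [2023] for testable learning, and Dughmi and Pour [2026] for certifiable error rates. For our problem it gives $O(m^2)$.

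To our knowledge, $O(m\min\{m,d\log m\})$ is thus the best bound that follows from earlier arguments. We replace $d\log m$ by the optimal $\sqrt d$. Dughmi and Pour also use a uniformity tester to certify a learner, and our example uses the same idea.

**Tools.** We rely on a theorem of Rawal and Zhivotovskiy [2026] on the overlap between the errors of two independently trained consistent classifiers. It strengthens a bound of Aden-Ali et al. [2024]. Bounding the detectability of a planted set through overlaps is a classical method [e.g. Addario-Berry et al., 2010]. Our Lemma 3 is a variant of the finite de Finetti theorem of Berta et al. [2024], and the conditioning idea behind it also appears in Raghavendra and Tan [2012]. The new step is a way of splicing a planted sample with the real one.

## 3 SETUP

Let $\mathcal H\subseteq\{0,1\}^X$ have VC dimension at most $d$, where $d\ge1$. For a distribution $P$ on $X$ and $h\in\mathcal H$, let $P_h$ be the law of $(z,h(z))$ for $z\sim P$. A *learner* $A$ is a possibly randomized map from $m$ labelled examples to a *label coverage hypothesis* $c:X\to\{\{0\},\{1\},\{0,1\}\}$. We make the usual measurability assumptions.

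**Definition 1 (Point-wise validity).** A learner $A$ is *$\delta$-valid* for $\mathcal H$ if, for every $P$, every $h\in\mathcal H$ and every $x\in X$,
$$\Pr_{S\sim P_h^m}[h(x)\notin A(S)(x)]\le\delta .$$
It is *simultaneously $\delta$-valid* if, for every $P$ and $h$, with probability at least $1-\delta$ we have $h(x)\in A(S)(x)$ for all $x$.

Our lower bounds assume only the first, weaker property. Our example satisfies the second. Requiring validity only at points of positive mass would change nothing, since an arbitrarily small atom can be added at $x$.

**Definition 2 (Non-triviality).** Fix $P$ and $h\in\mathcal H$. For a learner $A$, let
$$u_A(x)=\Pr_{S\sim P_h^m}\big[A(S)(x)\ne\{h(x)\}\big].$$
This is the probability that $A$ abstains or errs at $x$. The same quantity for the unanimity rule with $M$ examples is
$$p_M(x)=\Pr_{S\sim P_h^M}\big[\text{some }h'\in\mathcal H\text{ consistent with }S\text{ has }h'(x)\ne h(x)\big].$$
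We write $\bar u_A$ and $\bar p_M$ for the averages over $x\sim P$.

For $\epsilon\in(0,1)$ and a sufficiently large universal constant $C$, set
$$M_0(m,d,\epsilon)=\frac1\epsilon\min\Big\{m^2,\ C\sqrt d\,\big(m+\ln\tfrac1\epsilon\big)\Big\}.$$

## 4 A LOWER BOUND FOR POINT-WISE VALIDITY

**Theorem 1.** *Let $A$ be $\delta$-valid for $\mathcal H$ and use $m$ examples. For every $P$, every $h\in\mathcal H$, every $x\in X$ and every $M\ge M_0(m,d,\epsilon)$,*
$$u_A(x)\ \ge\ (1-\delta-\epsilon)\,p_M(x).$$
*In particular, $\bar u_A\ge(1-\delta-\epsilon)\,\bar p_M$.*

The inequality has no additive term, so it remains informative as both sides tend to zero. We derive it from a statement about testing whether a distribution has a hole.

**Theorem 2.** *Let $\mathcal F$ be a family of subsets of $X$ such that $\mathcal F\cup\{\emptyset\}$ has VC dimension at most $d$. Suppose that $\phi:X^m\to[0,1]$ satisfies*
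$$\mathbb E_{R^m}\phi\le\delta\quad\text{for every finitely supported }R\text{ with }R(F)=0\text{ for some }F\in\mathcal F.\tag{1}$$
*Then for every $P$ and every $M\ge M_0(m,d,\epsilon)$,*
$$\mathbb E_{P^m}[1-\phi]\ \ge\ (1-\delta-\epsilon)\Pr_{S\sim P^M}[\exists F\in\mathcal F:\ F\cap S=\emptyset].$$

Informally, holes that survive $M$ draws by chance can be made real in a way that $o(M/\sqrt d)$ draws cannot detect.

We outline the proof here and give the details in Appendix A.2. Draw $S\sim P^M$, and let $F\in\mathcal F$ be a set that $S$ misses. The empirical distribution of $S$ vanishes on $F$, but repeated points can reveal it. The conditional distribution $P(\cdot\mid F^c)$ also vanishes on $F$, but the missing mass can reveal it. We use the first on a small set and a reweighting of the second elsewhere.

1. **Showing that a planted hole is hard to see.** We draw a second sample from $P$ and delete its points in $F$. A constant fraction of the real and planted samples together has KL-divergence $O(d)$ from an ordinary sample.
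2. **Showing that the planted sample can replace the real one outside a small set.** After conditioning on a prefix, short blocks are nearly i.i.d. The set $G$ where planted points are too scarce has mass $O(d/M)$.
3. **Splicing the two samples.** We use real points inside $G$ and planted points outside. Only $O(d)$ real points lie in $G$, so repetitions are unlikely before about $M/\sqrt d$ draws.
4. **Applying the test.** The spliced sample is close to an ordinary sample, yet it comes from a distribution that vanishes on $F$.

## 5 TIGHTNESS

**Theorem 3.** *There are universal constants $C',c'>0$ such that the following holds. Let $0<\delta\le1/100$ and $\ell=\ln(1/\delta)$, and let $r\ge\ell$ and $m\ge C'\sqrt{r\ell}$ be integers. Let $\mathcal H$ be the class of closed halfspaces in $\mathbb R^r$, which has VC dimension $r+1$. There are a distribution $P$, a target $h\in\mathcal H$ and a learner $A$ using $m$ examples such that:*

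- *$A$ is simultaneously $\delta$-valid for $\mathcal H$;*
- *$\bar u_A\le0.1$;*
- *$\bar p_M\ge0.9$ for every $M\le c'm\sqrt{r/\ell}$.*

Given $m$ and $d$, we may take $r=\min\{d-1,\lfloor m^2/(C'^2\ell)\rfloor\}$. Hence, for fixed $\delta\in(0,1/100]$, for $\epsilon=1/2$, and for all sufficiently large $m$ and $d$, the smallest $M$ for which Theorem 1 holds is
$$\Theta\big(m\min\{m,\sqrt d\}\big).$$

The gain in Theorem 3 shrinks with $\delta$. The next result shows that it must.

**Theorem 4.** *Let $0<\delta<1$, and let $A$ be $\delta$-valid for $\mathcal H$ and use $m$ examples. For every $P$, $h\in\mathcal H$, $x\in X$ and $M\ge6m$,*
$$p_M(x)\ \le\ u_A(x)+\frac{\ln2+72\,d\,(m/M)^2\ln M}{\ln(1/\delta)}+\frac1M .$$

For small $\delta$, the added terms are small once $M/m$ is a large multiple of $1+\sqrt{d\ln M/\ln(1/\delta)}$. This agrees with Theorem 3 up to a factor of $\sqrt{\ln M}$.

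## 6 REGIONS AND CLASSES WITH LOW APPROXIMATION ERROR

For a distribution $D$ on $X\times\{0,1\}$, let $L_D(h)$ be the $0/1$ error of $h$. Let $\mathcal P_{\mathcal H,\eta}$ be the set of all $D$ such that $L_D(h)\le\eta$ for some $h\in\mathcal H$.

**Definition 3 (Region validity).** A learner $A$ is *$(\alpha,\delta)$-valid on $B\subseteq X$* for $\mathcal P_{\mathcal H,\eta}$ if the following holds for every $D\in\mathcal P_{\mathcal H,\eta}$ that gives $B$ positive mass. With probability at least $1-\delta$, the output $c=A(S)$ on $S\sim D^m$ satisfies
$$\Pr_{(z,y)\sim D}[y\notin c(z)\mid z\in B]\le\alpha .$$

**Theorem 5.** *Let $\eta\ge0$ and $0<\alpha<1/2$. Let $A$ use $m$ examples and be $(\alpha,\delta)$-valid on $B$ for $\mathcal P_{\mathcal H,\eta}$. Let $D$ have marginal $P$ with $P(B)>0$, and let $h\in\mathcal H$ satisfy $L_D(h)\le\eta$. For every $x\in B$ and $M\ge M_0(m,d,\epsilon)$,*
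$$\Pr_{S\sim D^m}\big[A(S)(x)\ne\{h(x)\}\big]\ \ge\ (1-\delta-\epsilon)\,p_M(x)-3\alpha mP(B),$$
*where $p_M(x)$ refers to the noise-free distribution $P_h$.*

Some restriction on $m$ is necessary. A learner that sees $\lceil\ln(2/\delta)/\alpha\rceil$ examples in $B$, all with one label, can certify that label without any assumption. Theorem 5 says that well below this sample size, a valid learner can certify little beyond what unanimity certifies from $O(m\sqrt d)$ noise-free examples.

## 7 DISCUSSION

For point-wise validity under realizability at a fixed high confidence, certification by agreement can be improved by a factor of order $\sqrt d$ in sample size, and on no instance by more. We have not optimized the constants, and $C$ is large.

Two questions remain outside our results. We do not know whether the factor $\ln M$ in Theorem 4 can be removed. Also, we charge labelled and unlabelled examples equally, so our bounds do not limit the number of *labels* saved when unlabelled data is free.

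## A PROOFS

### A.1 USEFUL LEMMAS

For distributions on a finite set, let $\mathrm{Hel}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Inside a distance or divergence, a random variable stands for its law.

**Lemma 1 (Standard facts).** *We have $\mathrm{Hel}^2\le\mathrm{KL}$ and $\mathrm{Hel}^2\le2\,\mathrm{TV}$. For every function $g$ with values in $[0,1]$,*
$$\big|\sqrt{\mathbb E_\mu g}-\sqrt{\mathbb E_\nu g}\big|\le\mathrm{Hel}(\mu,\nu).$$

The last claim is the triangle inequality for the vectors $\sqrt{g\mu}$ and $\sqrt{g\nu}$.

**Lemma 2 (Rawal and Zhivotovskiy [2026], Proposition 2.2).** *Let $\mathcal C$ be a family of sets of VC dimension at most $d$. Let $F:X^s\to\mathcal C$ satisfy $F(S)\cap S=\emptyset$ for all $S$. For independent $S,S'\sim P^s$, put $Z=P(F(S)\cap F(S'))$. Then, for every integer $q\ge1$,*
$$(\mathbb EZ^q)^{1/q}\le62400\,(d+q)/s .$$

Expanding the exponential and using $(d+q)^q/q!\le e^{d+q}$, we obtain
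$$\mathbb Ee^{\lambda Z}\le2e^d\qquad\text{for }0\le\lambda\le10^{-6}s.\tag{2}$$

**Lemma 3 (Finite de Finetti bound).** *Let $Y_1,\dots,Y_{3n}$ be exchangeable with values in a finite set, and suppose that $\mathrm{KL}(Y_{1:3n}\,\|\,\mu^{3n})\le\Delta<\infty$. For every $1\le k\le n$ there is $t\in\{0,\dots,n-1\}$ such that the conditional law $\nu$ of $Y_{t+1}$ given $Y_{1:t}$ satisfies*
$$\mathbb E\,\mathrm{KL}(\nu\|\mu)\le\frac\Delta n,\qquad
\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_{t+1:t+k}\mid Y_{1:t})\,\big\|\,\nu^k\big)\le\frac{\Delta k^2}{2n^2}.$$

*Proof.* For $0\le j<3n$, let
$$a_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_{j+1}\mid Y_{1:j})\,\|\,\mu\big)=\mathbb E\ln\frac1{\mu(Y_1)}-\mathrm{Ent}(Y_{j+1}\mid Y_{1:j}),$$
where $\mathrm{Ent}$ is Shannon entropy. The $a_j$ are nonnegative, and they sum to at most $\Delta$ by the chain rule. They are nondecreasing, by exchangeability and because conditioning reduces entropy. Hence $a_j\le\Delta/n$ for all $j\le2n$. This gives the first bound for every $t<n$.

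Given $Y_{1:t}$, each later variable has law $\nu$. The second expectation therefore equals
$$k\,\mathrm{Ent}(Y_{t+1}\mid Y_{1:t})-\mathrm{Ent}(Y_{t+1:t+k}\mid Y_{1:t})=\sum_{j=0}^{k-1}(a_{t+j}-a_t).$$
By telescoping, $\sum_{t=0}^{n-1}(a_{t+j}-a_t)\le j\Delta/n$. So the average of the last display over $t<n$ is at most $\Delta k^2/(2n^2)$. ∎

**Lemma 4 (Diakonikolas et al. [2018]).** *For distributions on $n$ points there is a test using $O(\sqrt{n\ln(1/\delta)}+\ln(1/\delta))$ samples with the following guarantee. It accepts the uniform distribution with probability at least $1-\delta$. It accepts any distribution at total variation distance at least $1/8$ from uniform with probability at most $\delta$.*

### A.2 A LOWER BOUND FOR POINT-WISE VALIDITY

*Proof of Theorem 2.* Let $S=(X_1,\dots,X_M)\sim P^M$, and let $E$ be the event that $S$ misses some member of $\mathcal F$. Write $p=\Pr[E]$ and $u=\mathbb E_{P^m}[1-\phi]$.

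**Reduction to a finite domain.** Suppose the theorem holds for finitely supported distributions. Apply it to the empirical distribution $\hat P$ of $s$ draws from $P$, and take expectations. For every $j$, the mixture $\mathbb E\hat P^j$ is within total variation $j^2/(2s)$ of $P^j$. Letting $s\to\infty$ gives the theorem for $P$.

We may therefore restrict $X$ and $\mathcal F$ to the support of $P$ and assume that it is finite. We may also assume that $p>0$ and $\epsilon<1-\delta$.

**The case $M\ge m^2/\epsilon$.** On $E$, condition (1) applies to the empirical distribution of $S$. Drawing $m$ entries of $S$ with or without replacement gives laws within total variation $m^2/(2M)\le\epsilon$. Without replacement, the unconditional law is $P^m$. Hence $u\ge(1-\delta-\epsilon)p$.

From now on, $C\sqrt d\,(m+\ln\frac1\epsilon)/\epsilon\le M<m^2/\epsilon$. Then $M^2\ge C^2dm^2/\epsilon^2>C^2dM$. In particular $M\ge2d$, and also $M\ge4m$.

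**The case where all holes are very large.** Let $w=\max_{F\in\mathcal F}P(F^c)$, which is positive. Applying (1) to $P(\cdot\mid F^c)$ for a maximizer $F$ gives
$$u\ge(1-\delta)w^m.\tag{3}$$

Suppose that $w<e^{-13}$. Append $\lfloor M/w\rfloor$ independent draws to $S$, for a total of $s\in[M/w,2M/w]$ points. By Markov's inequality, the following has probability at least $p/2$: for some $F\in\mathcal F$, the set $F^c$ contains the first $M$ points and at most $3M$ points in all.

Now condition on the unordered points. By Sauer's lemma, $\mathcal F$ has at most $(es/d)^d$ traces on them. Under a random ordering, each trace has the stated property with probability at most $(3M/s)^M\le(3w)^M$. Using $(eM/d)^d\le e^M$ and $d\le M/2$, we get
$$p\le2e^M(2/w)^{M/2}(3w)^M\le(24\sqrt w)^M\le w^{M/4}\le w^m .$$
Together with (3), this proves the theorem in this case.

**The main case $w\ge e^{-13}$.** Set
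$$k=\big\lceil40\big(13m+\ln(2/\epsilon^2)\big)\big\rceil,\qquad n=\lfloor10^{-7}M\rfloor,\qquad N=3n .$$
By (3), and for $C$ large enough,
$$e^{-k/40}\le\epsilon u/2\qquad\text{and}\qquad n\ge76\sqrt d\,k/\epsilon.\tag{4}$$

Fix an ordering of $\mathcal F$. On $E$, let $F$ be the first member missed by $S$. Off $E$, let $F=\emptyset$. Thus $F$ is a symmetric function of $S$, and $F\cap S=\emptyset$ always. We follow the four steps of the outline.

**1. Showing that a planted hole is hard to see.** Let $\bot$ be a new symbol. Define a distribution $R_F$ on $X\cup\{\bot\}$ by
$$R_F(z)=\tfrac12P(z)\,\mathbf 1[z\notin F]\quad(z\in X),\qquad R_F(\bot)=\tfrac12(1+P(F)).$$
Given $S$, draw $T_1,\dots,T_M$ i.i.d. from $R_F$, and put $Y_i=(X_i,T_i)$. The sequence $Y_1,\dots,Y_M$ is exchangeable. With $\mu=P\times R_\emptyset$, we claim that
$$\mathrm{KL}(Y_{1:N}\,\|\,\mu^N)\le\Delta:=2dp.\tag{5}$$

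Condition on $X_{1:N}$, and let $\pi$ be the conditional probability of $E$. The conditional law of $T_{1:N}$ has density $f=1-\pi+f_1$ with respect to $R_\emptyset^N$, where
$$f_1(z_{1:N})=\mathbb E\Big[\mathbf 1_E\prod_{i\le N}\frac{R_F(z_i)}{R_\emptyset(z_i)}\Big].$$
All integrals in this step are against $R_\emptyset^N$, so $\int f_1=\pi$. Let $(E',F')$ be a conditionally independent copy of $(E,F)$. Then $\int f_1^2=\mathbb E[\mathbf 1_E\mathbf 1_{E'}\kappa(F,F')^N]$, where
$$\kappa(F,F')=\sum_{z\in X\cup\{\bot\}}\frac{R_F(z)R_{F'}(z)}{R_\emptyset(z)}=1+\tfrac12P(F\cap F')+\tfrac12P(F)P(F').$$

Put $Z=P(F\cap F')$. The kernels $\kappa$ and $(1+Z)-\kappa=\frac12\mathrm{Cov}_P(\mathbf 1_F,\mathbf 1_{F'})$ are both positive semidefinite. By the binomial expansion and the Schur product theorem, so is $(1+Z)^N-\kappa^N$. Hence
$$\int f_1^2\le\mathbb E\big[\mathbf 1_E\mathbf 1_{E'}e^{NZ}\big]\le\pi\,\big(\mathbb Ee^{2NZ}\big)^{1/2}\le\pi\sqrt{2e^d}.$$
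The second inequality is Cauchy–Schwarz. The third is (2), applied to $F$ as a function of the remaining $M-N$ points. This is allowed because $2N\le10^{-6}(M-N)$.

If $\pi>0$, Jensen's inequality applied to each of the two terms below gives
$$\int f\ln f=(1-\pi)\int\ln f+\int f_1\ln f\le0+\pi\ln\Big(\frac1\pi\int f_1f\Big)\le\pi\ln\big(1+\sqrt{2e^d}\big)\le2d\pi .$$
If $\pi=0$, then $f=1$ and the same bound holds. Since $X_{1:N}\sim P^N$ and $\mathbb E\pi=p$, the chain rule yields (5).

**2. Showing that the planted sample can replace the real one outside a small set.** By (4) we have $k\le n$. Take $t$ and $\nu$ from Lemma 3. Let $\rho$ and $\tau$ be the marginals of $\nu$, that is, the laws of $X_{t+1}$ and $T_{t+1}$ given $Y_{1:t}$. Define
$$G=\{z\in X:\rho(z)>4\tau(z)\}.$$
Let $b=\mathrm{Hel}(\nu,\mu)$. Apply Lemma 1 to the event that the first coordinate lies in $G$, and then to the event that the second does:
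$$\sqrt{\rho(G)}\le\sqrt{P(G)}+b\le\sqrt2\big(\sqrt{\tau(G)}+b\big)+b\le\sqrt{\rho(G)/2}+(1+\sqrt2)\,b .$$
Rearranging gives $\rho(G)\le70b^2$. By Lemmas 1 and 3,
$$\mathbb E\rho(G)\le70\Delta/n.\tag{6}$$

**3. Splicing the two samples.** Given $Y_{1:t}$, define a randomized map $\Gamma(z,z')$ with values in $X\cup\{\bot\}$. It tosses a coin that shows heads with probability $1/5$.

- On heads, it returns $z$ if $z\in G$.
- On tails, if $z'\in X\setminus G$, it returns $z'$ with probability $\rho(z')/(4\tau(z'))$, where $0/0=0$.
- In all other cases it returns $\bot$.

If $(z,z')\sim\nu$, then $\Gamma$ returns each $v\in X$ with probability exactly $\rho(v)/5$. The same is true of the *erasure map*, which returns $z$ with probability $1/5$ and $\bot$ otherwise.

We compare four sequences of length $k$, using fresh coins at each position $j$:

- $W^{(1)}_j$ is the erasure map applied to $Y_{t+j}$.
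- Given $Y_{1:t}$, the $W^{(2)}_j$ are i.i.d., equal to $v\in X$ with probability $\rho(v)/5$ and to $\bot$ otherwise.
- $W^{(3)}_j=\Gamma(X_{t+j},T_{t+j})$.
- $W^{(4)}_j=\Gamma(X_{I_j},T_{t+j})$, where the $I_j$ are i.i.d. uniform on $J=\{t+1,\dots,M\}$.

Both maps send $\nu^k$ to the conditional law of $W^{(2)}$. By Lemma 3, data processing and convexity,
$$\mathrm{KL}(W^{(1)}\|W^{(2)})\le\frac{\Delta k^2}{2n^2},\qquad \mathrm{KL}(W^{(3)}\|W^{(2)})\le\frac{\Delta k^2}{2n^2}.$$

Next we couple $W^{(3)}$ with $W^{(4)}$. Let $I'_j=I_j$ unless $I_j\in\{I'_1,\dots,I'_{j-1}\}$. In that case, redraw $I'_j$ uniformly among the unused indices of $J$. The $I'_j$ form a uniform sample without replacement. Permuting $(X_i)_{i\in J}$ does not change $F$, so it preserves the joint law of $S$ and $T_{1:M}$. Therefore $(\Gamma(X_{I'_j},T_{t+j}))_{j\le k}$ has the law of $W^{(3)}$.

With shared coins, this sequence can differ from $W^{(4)}$ at position $j$ only if a redraw occurs there and $X_{I_j}$ or $X_{I'_j}$ lies in $G$. Condition on $S$ and $T_{1:t}$, and let $\theta$ be the fraction of $i\in J$ with $X_i\in G$. A redraw has probability $(j-1)/|J|$. Given a redraw, each of $I_j$ and $I'_j$ is uniform on $J$, by symmetry. So the two sequences differ with conditional probability at most
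$$\sum_{j\le k}\frac{2\theta(j-1)}{|J|}\le\frac{\theta k^2}n .$$
By exchangeability $\mathbb E\theta=\mathbb E\rho(G)$, so (6) gives $\mathrm{TV}(W^{(3)},W^{(4)})\le70\Delta k^2/n^2$.

Combining the three comparisons by Lemma 1,
$$\mathrm{Hel}(W^{(1)},W^{(4)})\le\big(\sqrt2+\sqrt{140}\big)\sqrt\Delta\,\frac kn\le19\sqrt{dp}\,\frac kn\le\frac\epsilon4\sqrt p,\tag{7}$$
where the last step uses (4).

**4. Applying the test.** For a sequence $W$, let $g(W)$ be the value of $1-\phi$ on the first $m$ entries different from $\bot$. If there are fewer than $m$ such entries, let $g(W)=1$.

The sequence $W^{(1)}$ is a sample from $P^k$ in which each entry is kept independently with probability $1/5$. Since $k\ge10m$, the Chernoff bound and (4) give
$$\mathbb Eg(W^{(1)})\le u+e^{-k/40}\le(1+\epsilon/2)\,u .$$

Given $S$ and $T_{1:t}$, the entries of $W^{(4)}$ are i.i.d. They never lie in $F$, because no $X_i$ or $T_i$ does. If at least $m$ of them differ from $\bot$, the first $m$ such entries are an i.i.d. sample from a distribution that vanishes on $F$. On $E$ we have $F\in\mathcal F$, so (1) gives
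$$\mathbb Eg(W^{(4)})\ge(1-\delta)p .$$

By Lemma 1 and (7), $\sqrt{(1+\epsilon/2)u}\ge(\sqrt{1-\delta}-\epsilon/4)\sqrt p$. The right side is positive. Squaring gives $(1+\epsilon/2)u\ge(1-\delta-\epsilon/2)p$, and hence $u\ge(1-\delta-\epsilon)p$. ∎

*Proof of Theorem 1.* Fix $h$ and $x$, and define
$$\mathcal F=\big\{\{z:h'(z)\ne h(z)\}:\ h'\in\mathcal H,\ h'(x)\ne h(x)\big\},$$
$$\phi(z_{1:m})=\Pr\big[A\big((z_i,h(z_i))_{i\le m}\big)(x)=\{h(x)\}\big].$$
Every member of $\mathcal F\cup\{\emptyset\}$ is the set where some member of $\mathcal H$ differs from $h$. So this family has VC dimension at most $d$.

Suppose that $R(h'\ne h)=0$ and $h'(x)\ne h(x)$. Then $R_h=R_{h'}$, and the output $\{h(x)\}$ is wrong for the target $h'$. Validity gives $\mathbb E_{R^m}\phi\le\delta$, which is (1).

Finally, $\mathbb E_{P^m}[1-\phi]=u_A(x)$, and $M$ draws miss some member of $\mathcal F$ with probability $p_M(x)$. Theorem 2 completes the proof. ∎

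### A.3 TIGHTNESS

*Proof of Theorem 3.* We use the point configuration of Gale [1956]. For $1\le j\le4r+2$, let
$$v_j=(-1)^j(1,j,\dots,j^{r-1})\in\mathbb R^r.$$
Any $r$ of these vectors are linearly independent. Let $K=\{v_1,\dots,v_{4r}\}$.

For a unit vector $a$, we have $\langle a,v_j\rangle=(-1)^jf(j)$ for a polynomial $f$ with at most $r-1$ roots. At least $r$ of the $2r$ disjoint intervals $[2i-1,2i]$, $i\le2r$, contain no root. Each such interval contributes a point $v\in K$ with $\langle a,v\rangle>0$. Thus the $r$-th largest value of $\langle a,v\rangle$ over $v\in K$ is positive. It is continuous in $a$, so it is at least some $\sigma>0$ on the whole unit sphere.

Let $O$ be the circle of radius $\sigma$ about the origin in the plane spanned by $v_{4r+1}$ and $v_{4r+2}$. It is disjoint from $K$. A halfspace $\{z:\langle a,z\rangle\ge b\}$ that meets $O$ has $b\le\sigma$. Therefore
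$$\text{every halfspace that meets }O\text{ contains at least a quarter of }K.\tag{8}$$

Since $r\ge\ell$, we can choose an integer $s=\Theta(\sqrt{r\ell})$ with $s\ge8\ell$ that suffices for the test of Lemma 4 on $K$. Put $\gamma=2s/m$, which is at most $1/50$ if $C'$ is large enough. Let $P$ put mass $\gamma$ uniformly on $K$ and mass $1-\gamma$ uniformly on $O$. Let $h$ be a halfspace that misses $K\cup O$.

The learner $A$ checks three conditions:

- At least $s$ examples lie in $K$.
- The first $s$ of them all have label $0$.
- The uniformity test accepts these $s$ points.

If all three hold, it returns $\{0\}$ on $O$. At all other points, and in all other cases, it returns $\{0,1\}$.

**1. Showing that $A$ is simultaneously valid.** Take any marginal $Q$ and any target $h'\in\mathcal H$. If $h'=0$ on $O$, or if $Q(K)=0$, then almost surely $A$ makes no error. Otherwise, by (8), $h'=1$ on at least a quarter of $K$.

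Given the first condition, the $s$ points are i.i.d. from $Q(\cdot\mid K)$. If $Q(h'=1\mid K)\ge1/8$, the second condition holds with probability at most $e^{-s/8}\le\delta$. If not, then $Q(\cdot\mid K)$ is at distance at least $1/8$ from uniform, and the third condition holds with probability at most $\delta$.

**2. Showing that $A$ is non-trivial under $P_h$.** The number of examples in $K$ is binomial with mean $2s$. By the Chernoff bound, the first condition fails with probability at most $e^{-s/4}\le\delta$. All labels are $0$, and the test rejects with probability at most $\delta$. Hence $\bar u_A\le\gamma+2\delta\le0.1$.

**3. Showing that the unanimity rule is mostly trivial.** Suppose that at most $r-2$ of the $M$ examples lie in $K$. Let $x\in O$ be a point outside the sample. By linear independence, some linear functional $\lambda$ vanishes on the sampled points of $K$ and equals $\langle x,\cdot\rangle$ on the plane of $O$. The halfspace $\{\lambda\ge\sigma^2\}$ contains $x$ and no sample point. So the rule returns $\{0,1\}$ on almost all of $O$.

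If $M\le(r-1)m/(40s)$, then by Markov's inequality the supposition fails with probability at most $M\gamma/(r-1)\le0.05$. In that case $\bar p_M\ge0.95\cdot0.98\ge0.9$. Since $(r-1)/s=\Theta(\sqrt{r/\ell})$, the theorem follows. ∎

*Proof of Theorem 4.* Use $\mathcal F$ and $\phi$ from the proof of Theorem 1, and view $\phi$ as the acceptance probability of a test. Suppose first that $P$ is supported on at most $M^3$ points, and restrict $\mathcal F$ to this support.

Let $U$ be the first member of $\mathcal F$ missed by $S=(X_1,\dots,X_M)\sim P^M$, or a special symbol if there is none. By Sauer's lemma, $U$ takes at most $(M^3+1)^d+1\le M^{4d}$ values. So $\mathrm{Ent}(U)\le4d\ln M$.

Given $U=F$, the sample is exchangeable and has KL-divergence $\ln(1/\Pr[U=F])$ from $P^M$. Apply Lemma 3 to this conditional law, with $n=\lfloor M/3\rfloor\ge M/6$ and $k=m$. By exchangeability and convexity, the conditional law of $X_{1:m}$ has KL-divergence at most $18(m/M)^2\ln(1/\Pr[U=F])$ from a mixture of products $\nu^m$. When $F\in\mathcal F$, each of these $\nu$ vanishes on $F$.

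Form a second joint law of $(U,X_{1:m})$ by replacing each conditional law with its mixture. The divergence of the true law from the second is at most
$$\xi=72\,d\,(m/M)^2\ln M.$$
Consider the event that $U\in\mathcal F$ and the test accepts. Under the second law it has probability at most $\delta$, by (1). Under the true law it has probability $a\ge p_M(x)-u_A(x)$. Data processing gives $\xi\ge a\ln(1/\delta)-\ln2$. This is the claim without the term $1/M$.

For general $P$, apply this bound to the empirical distribution of $M^3$ draws and take expectations. This changes each of $p_M(x)$ and $u_A(x)$ by at most $1/(2M)$. ∎

### A.4 REGIONS AND CLASSES WITH LOW APPROXIMATION ERROR

*Proof of Theorem 5.* Let $\beta=2\alpha P(B)$.

**The case $L_D(h)\ge\beta$.** Obtain $D'$ from $D$ by removing mass $\beta$ from the examples that $h$ misclassifies and placing it on $(x,1-h(x))$. Then $L_{D'}(h)=L_D(h)\le\eta$. Under $D'$, any $c$ with $c(x)=\{h(x)\}$ has conditional error on $B$ at least
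$$\frac\beta{P(B)+\beta}=\frac{2\alpha}{1+2\alpha}>\alpha .$$
So $A$ returns such a $c$ with probability at most $\delta$ under $D'$, and at most $\delta+m\beta$ under $D$. This implies the claim.

**The case $L_D(h)<\beta$.** Here $D^m$ and $P_h^m$ are within total variation $m\beta$. Take $\mathcal F$ and $\phi$ from the proof of Theorem 1. Let $n_B$ be the number of arguments of $\phi$ that lie in $B$, and put $\phi'=(1-\alpha)^{n_B}\phi$. We check that $\phi'$ satisfies (1). Let $R(h'\ne h)=0$, where $h'\in\mathcal H$ and $h'(x)\ne h(x)$.

Suppose that $R(B)>0$, and fix $\alpha'\in(\alpha,1)$. Let $R'$ draw from $R$ and, if the draw lies in $B$, move it to $x$ with probability $\alpha'$. Under the realizable distribution $R'_{h'}$, any $c$ with $c(x)=\{h(x)\}$ has conditional error at least $\alpha'$ on $B$. Counting only the samples in which no point is moved, validity gives
$$\mathbb E_{R^m}\big[(1-\alpha')^{n_B}\phi\big]\le\delta.$$
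Now let $\alpha'\downarrow\alpha$.

If $R(B)=0$, let $R'$ be $R$ with a small atom mixed in at $x$. Such a $c$ then has conditional error $1$ under $R'_{h'}$. Letting the mass of the atom tend to zero gives $\mathbb E_{R^m}\phi\le\delta$.

Theorem 2 now gives $\mathbb E_{P^m}[1-\phi']\ge(1-\delta-\epsilon)p_M(x)$. Since $\phi-\phi'\le\alpha n_B$, passing from $\phi'$ to $\phi$ costs at most $\alpha mP(B)$. Passing from $P_h$ to $D$ costs at most $m\beta=2\alpha mP(B)$. ∎
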